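\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\med}{median}

\title{Efficiency Bounds for Confidence Horizons}
\author{Claude}
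\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic confidence horizons and confidence sequences are usually centered at estimators that are efficient at each fixed sample size. We ask how much their simultaneous coverage could be improved by a different estimator or sampling design. We prove time-uniform versions of Anderson's inequality and of the H\'ajek--Le Cam bound. For pathwise differentiable parameters of any dimension, any horizon and any prescribed widths, the worst-case miscoverage of every procedure over local alternatives is at least half that of the efficient Gaussian limit. For simultaneous bands with freely chosen centers, a tight Gaussian limit and smoothly decreasing widths, we find the optimal miscoverage up to a factor $1+o(1)$ as the critical value grows. For the square-root boundary, the factor two is then attained in every dimension. The lower bound also holds over all adaptive designs when the target is one contrast of treatment means, with Neyman allocation as the benchmark. It fails when many arms are monitored together. For Gaussian arms with equal known variances and the square-root boundary, the optimal factor over all designs and estimators tends to $e$ as the critical value grows, provided the number of arms grows fast enough.
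\end{abstract}

\section{Introduction}

Mathis and Waudby-Smith \cite{MWS} recently showed that large-sample anytime-valid inference becomes sharper when coverage is required only on a bounded window $[m,\Delta m]$ of sample sizes. Their \emph{confidence horizons} for a mean are the intervals
\begin{equation}\label{eq:ch}
\hat\mu_n\pm c\,\hat\sigma_n\,(m/n)^q\,m^{-1/2},\qquad n\in[m,\Delta m].
\end{equation}
As $m\to\infty$, the simultaneous coverage tends to
\[
\Psi(c;\Delta,q)=\P\Big(\sup_{1\le t\le\Delta}|B(t)|\,t^{q-1}\le c\Big),
\]
where $B$ is a Wiener process. The constant $c$ can therefore be calibrated exactly. The same is possible for asymptotic confidence sequences, where $\Delta=\infty$ \cite{BKL,RS,WS}.

Exact calibration shows that $c$ cannot be lowered while the intervals remain centered at $\hat\mu_n$. It does not exclude a better center, or a better way to collect the data. At a fixed sample size both questions are settled. Anderson's inequality \cite{Anderson} and the local asymptotic minimax theorem \cite{Hajek,vdV} rule out better centers, and no adaptive design improves on Neyman allocation for a treatment effect \cite{Armstrong}. These results do not control coverage that is simultaneous over time. An estimator that is less accurate at each sample size may fluctuate less, and so make fewer errors over the whole window.

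We develop an efficiency theory for this simultaneous criterion. The following summary is made precise in Sections \ref{sec:bounds} and \ref{sec:designs}.

\begin{tcolorbox}
\begin{theorem}[Efficiency bounds; informal]
Fix the widths of a family of intervals. Let $\alpha$ be their limiting simultaneous miscoverage when they are centered at an efficient estimator.
\begin{enumerate}[(i)]
\item For pathwise differentiable parameters of any dimension and on any horizon, no other centers achieve miscoverage below $\alpha/2$ under all local alternatives.
\item Suppose the efficient estimator obeys an invariance principle. For the square-root boundary, recentering each interval achieves $(1+o(1))\alpha/2$ as $\alpha\to0$.
\item For one contrast of arm means, the bound $\alpha/2$ holds over all adaptive designs, with $\alpha$ computed under Neyman allocation.
\item For sufficiently many Gaussian arms of equal known variance, each monitored with the square-root boundary, the best per-arm miscoverage over all designs is $(1+o(1))\alpha/e$ as $\alpha\to0$.
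\end{enumerate}
\end{theorem}
\end{tcolorbox}

The factor in (i) applies to the error probability, so its effect on widths is small: a valid $95\%$ procedure can never be uniformly narrower than the efficient $90\%$ procedure of the same shape. Part (iv) has no counterpart at a fixed sample size. It shows that outcome-adaptive sampling can beat Neyman allocation even when all variances are known.

\paragraph{Outline.}
Section \ref{sec:prelim} defines the procedures being compared. Section \ref{sec:bounds} states the lower bounds and constructs estimators that attain them as the error level tends to zero. Section \ref{sec:designs} treats adaptive experiments. The proofs are in Appendix \ref{app}.

\paragraph{Notation.}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $B$ for a standard Wiener process of the appropriate dimension. Sample sizes are denoted by $n$, and $t=n/m$ is rescaled time. For a function $x$ on a set $\cF$, put $\|x\|=\sup_{f\in\cF}|x(f)|$. Probabilities of nonmeasurable events are outer probabilities.

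\paragraph{Brief Literature Review.}
Lower bounds for time-uniform estimation go back to Farrell \cite{Farrell}. Kirichenko and Gr\"unwald \cite{KG} show that an iterated logarithm is unavoidable for a Gaussian mean. The closest result to our lower bound is that of Duchi and Haque \cite[Proposition 15]{DH}. For a scalar parameter with efficient variance $\sigma^2$, they show that a deterministic half-width with coverage $1-\alpha$ is infinitely often at least $\frac{\sigma}{4}\sqrt{(1-\alpha)\log\log n/n}$. These results determine widths up to constants along an infinite horizon. Ours bounds the error probability for each prescribed sequence of widths, and applies to bounded horizons and to function-valued parameters. Minimax widths of time-uniform bands for a distribution function are studied in \cite{CDF}. Hjort and Fenstad \cite{HF} compare asymptotically linear estimators through the last time their error exceeds a threshold.

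For adaptive designs, Armstrong \cite{Armstrong} proves efficiency bounds at a fixed sample size. We borrow his use of a submodel in which all arms are equally informative. Hait \cite{Hait} studies allocation for anytime-valid decisions through expected sample sizes. Limit experiments that respect the order in which data arrive are developed by Hirano and Porter \cite{HP}, and Lemma \ref{lem:transfer} is an argument of that kind. Three other ingredients are classical. Our reflection argument is the one behind L\'evy's maximal inequality, applied at the \emph{last} error. Our estimator is a bounded-speed tracking rule of the type studied in stochastic control by Bene\v s \cite{Benes}. Our many-arm design uses running intersections of confidence intervals \cite{DR}.

\section{Preliminaries}\label{sec:prelim}

Let $X_1,X_2,\dots$ be i.i.d.\ from a distribution $\P$ in a model $\mathcal P$. The target is a family of real parameters $\psi(\P)=(\psi_f(\P))_{f\in\cF}$, where $\cF$ is any index set. It might index one mean, all linear contrasts of a vector, or the values of a distribution function.

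\begin{definition}[Bands with a prescribed profile]\label{def:band}
Let $h:[1,\infty)\times\cF\to[0,\infty]$. A \emph{band with profile $h$} at $\P$ specifies, for each start time $m$, closed intervals
\[
T_n^{(m)}(f)\pm H_n^{(m)}(f),\qquad n\ge m,\ f\in\cF.
\]
They are computed from the first $n$ observations and independent randomization, and satisfy $\sqrt m\,H^{(m)}_{\floor{mt}}(f)\le h(t,f)+o_\P(1)$ for each $(t,f)$. The \emph{miscoverage} of the band is the probability that at least one interval excludes its target.
\end{definition}

We drop the superscript $(m)$. An infinite width means that nothing is reported. The definition therefore includes confidence horizons, confidence sequences and group sequential intervals, with estimated variances. We use the usual differentiability assumption \cite[Chapter 25]{vdV}.

\begin{condition}[Pathwise differentiability]\label{cond:path}
There is a linear space of scores $g\in L^2(\P)$. Each is the score of a path $s\mapsto\P_{s,g}$ in $\mathcal P$ that is differentiable in quadratic mean at $\P$. For every $f$ there is a function $\chi_f$ in the closure of this space such that, for every $g$,
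\[
\lim_{s\downarrow0}s^{-1}\{\psi_f(\P_{s,g})-\psi_f(\P)\}=\E_\P[\chi_fg].
\]
\end{condition}

The sequences $\P_{1/\sqrt m,g}$ are the \emph{local alternatives}. The \emph{local miscoverage} of a band is
\[
\sup_g\ \limsup_{m\to\infty}\ \big(\text{miscoverage under }\P_{1/\sqrt m,g}\big).
\]
Some uniformity of this kind is necessary, since a constant estimator makes no errors at one parameter value.

Let $W$ be the centered Gaussian process with $\E[W(s,f)W(t,f')]=(s\wedge t)\,\E_\P[\chi_f\chi_{f'}]$, and put
\[
G(t,f)=W(t,f)/t.
\]
This is the limit of the rescaled error $\sqrt m(\hat\psi_{\floor{mt}}-\psi)$ of an efficient estimator. Our benchmark is
\begin{equation}\label{eq:alpha}
\alpha(h)=\sup_{I\text{ finite}}\P\big(\exists(t,f)\in I:\ |G(t,f)|>h(t,f)\big).
\end{equation}
For continuous processes and profiles on a separable index set, this is the usual boundary crossing probability.

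\section{Efficiency Bounds}\label{sec:bounds}

\subsection{Lower Bounds for Arbitrary Estimators}

We begin with a finite-sample statement for Gaussian data.

\begin{theorem}[A time-uniform Anderson inequality]\label{thm:anderson}
Let $X_1,X_2,\dots$ be i.i.d.\ $\cN_d(\theta,\Sigma)$ with $\Sigma$ positive definite, and let $\bar X_n$ be their running mean. Let $C_1,C_2,\dots\subseteq\R^d$ be closed convex sets, symmetric about the origin. Every sequence of possibly randomized estimators $T_n=T_n(X_1,\dots,X_n)$ satisfies
\[
\sup_{\theta\in\R^d}\P_\theta(\exists n:\ T_n-\theta\notin C_n)\ \ge\ \tfrac12\,\P_0(\exists n:\ \bar X_n\notin C_n).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}, and its idea is brief. Under a flat prior, consider the last time at which $\bar X_n$ makes an error. Reflect the parameter and all later sample means about $\bar X_n$. This preserves the joint law, the data seen so far, and the time of the last error. No translate of $C_n$ contains both the parameter and its reflection, so every estimator fails on one of the two paths.

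\begin{theorem}[Local asymptotic minimax bound]\label{thm:lam}
Under Condition \ref{cond:path}, every band with profile $h$ has local miscoverage at least $\alpha(h)/2$.
\end{theorem}

The proof is also in Appendix \ref{app:lower}. Nothing is assumed about the profile, the index set, or the regularity of the centers. For a mean with finite positive variance, take the paths $(1+sg)\,\mathrm d\P$ with $g$ bounded and centered. The theorem then gives the following.

\begin{corollary}
Let $\alpha<1/2$ and let $\hat\sigma_n$ be consistent. If intervals with the half-widths in \eqref{eq:ch} and arbitrary centers have local miscoverage at most $\alpha$, then $c\ge\Psi^{-1}(1-2\alpha;\Delta,q)$.
\end{corollary}

For an example with $\Delta=\infty$, consider the profile $\sigma\sqrt{(a+\log t)/t}$. Its crossing probability is $\P(\chi^2_3>a)$ \cite{RS}. The sample mean needs $a\approx7.81$ for $95\%$ coverage, and no estimator can use $a<6.25$.

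\subsection{Attaining the Bound}

Given inputs $x_m,x_{m+1},\dots$ and radii $r_m\ge r_{m+1}\ge\dots\ge0$, define the \emph{clipped sequence} by
\begin{equation}\label{eq:clip}
y_m=x_m,\qquad y_n=\med\{y_{n-1}-\delta_n,\ x_n,\ y_{n-1}+\delta_n\},\qquad \delta_n=r_{n-1}-r_n.
\end{equation}
The center moves toward the current input as far as it can while the intervals $y_n\pm r_n$ remain nested. We apply this rule separately to every coordinate of an estimator $\hat\psi_n$.

We now consider profiles $c\,h(t)$ with a large critical value $c$. Weights that depend on $f$ can be absorbed into $\psi_f$.

\begin{condition}[Smooth profile]\label{cond:profile}
We have $1<\Delta\le\infty$. On $\mathcal T=[1,\Delta]\cap\R$, the function $h$ is positive and continuously differentiable with $h'<0$. If $\Delta=\infty$, then $t\,h(t)^2/\log\log t\to\infty$.
\end{condition}

\begin{condition}[Invariance principle]\label{cond:fclt}
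The process $W(1,\cdot)$ is a tight element of $\ell^\infty(\cF)$ and is not identically zero. Under the sequence of laws $\P_m$,
\[
\frac{\sqrt m\,\{\hat\psi_{\floor{mt}}(f)-\psi_f(\P_m)\}}{h(t)}\ \rightsquigarrow\ \frac{G(t,f)}{h(t)}\qquad\text{in }\ell^\infty(\mathcal T\times\cF).
\]
\end{condition}

Define
\[
\alpha(c)=\P\big(\exists t\in\mathcal T:\|G(t)\|>c\,h(t)\big),\qquad
\bar\alpha(c)=\P\big(\exists t\ge1:\|G(t)\|>c\,h(t\wedge\Delta)\big).
\]
The second quantity arises because an analyst can keep reporting the final band after the horizon ends, without making new errors. Theorem \ref{thm:lam} applied to this extended band gives the lower bound $\bar\alpha(c)/2$.

\begin{theorem}[Attainment]\label{thm:attain}
Let $h$ satisfy Condition \ref{cond:profile}, and let $W(1,\cdot)$ be tight and nonzero. Fix $\eta>0$. For all sufficiently large $c$ there are $c'<c$ and a finite $D\le\Delta$, with $D=\Delta$ when $\Delta<\infty$, for which the following holds. For $m\le n\le Dm$, let $T_n$ be the coordinatewise clipped version of $\hat\psi_n$ with radii $c'h(n/m)/\sqrt m$. For $n>Dm$, let $T_n=\hat\psi_n$. Then, whenever Condition \ref{cond:fclt} holds,
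\[
\limsup_{m\to\infty}\P_m\Big(\exists n\in[m,\Delta m]:\ \|T_n-\psi(\P_m)\|>\frac{c\,h(n/m)}{\sqrt m}\Big)\le\Big(\frac12+\eta\Big)\bar\alpha(c).
\]
\end{theorem}

\begin{corollary}[Optimal miscoverage]\label{cor:optimal}
Suppose Conditions \ref{cond:path} and \ref{cond:profile} hold, and some estimator satisfies Condition \ref{cond:fclt} along every local alternative. Let $R(c)$ be the infimum of the local miscoverage over all bands with profile $c\,h$ on $\mathcal T$. Then
\[
\lim_{c\to\infty}R(c)/\bar\alpha(c)=1/2.
\]
If $\Delta=\infty$, or if $\Delta<\infty$ and $h(t)=t^{-q}$ with $0<q\le1/2$, then also $R(c)/\alpha(c)\to1/2$.
\end{corollary}

Both results are proved in Appendix \ref{app:attain}. Applied to a normal mean, they show that the constant in Theorems \ref{thm:anderson} and \ref{thm:lam} cannot be increased.

On a bounded horizon, Condition \ref{cond:fclt} holds along local alternatives for the empirical distribution function. This follows from the quantile transform and convergence of the sequential empirical process \cite[Section 2.12]{vdVW}. Corollary \ref{cor:optimal} is then a time-uniform counterpart of the minimax theorem of Dvoretzky, Kiefer and Wolfowitz \cite{DKW}. The condition also holds for a mean vector with finite variances, along the alternatives with bounded scores. Taking $\cF$ to be the unit ball of a dual norm covers every norm on $\R^d$.

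\begin{remark}[Scope of the construction]\label{rem:scope}
Clipping is nonlinear. When $\cF$ is a dual unit ball, the band defines a confidence set of the prescribed diameter, but that set need not be a ball. The construction also requires a constant target, whereas the horizons of \cite{MWS} can cover a running average of changing means.
\end{remark}

\section{Adaptive Experiments and Neyman Allocation}\label{sec:designs}

Suppose there are $J$ arms, and each observation from arm $j$ is a fresh draw from a law $\P_j$ with mean $\mu_j$ and variance $\sigma_j^2\in(0,\infty)$. A \emph{design} chooses each arm using past observations and independent randomization. It may depend on $m$. Mathis and Waudby-Smith \cite[Section 4]{MWS} combine confidence horizons with Neyman allocation. Whether that allocation is optimal turns out to depend on what is being monitored.

\subsection{One Contrast}

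Let $\psi=\sum_ja_j\mu_j$ with $a\ne0$, and put $\sigma_*=\sum_j|a_j|\sigma_j$. Here $n$ counts observations from all arms. The local alternatives are $(1+g_j/\sqrt m)\,\mathrm d\P_j$, with each $g_j$ bounded and centered.

\begin{theorem}[A bound over all designs]\label{thm:contrast}
Under every sequence of designs, every band for $\psi$ with profile $h$ has local miscoverage at least $\alpha(h)/2$, where \eqref{eq:alpha} is computed with $W=\sigma_*B$. For profiles $c\,h$ satisfying Condition \ref{cond:profile} with $\Delta<\infty$, the infimum over designs and bands is $(1+o(1))\bar\alpha(c)/2$ as $c\to\infty$. This value is attained by assigning arm $j$ with the Neyman probability $|a_j|\sigma_j/\sigma_*$ and clipping the contrast of the arm means.
\end{theorem}

The proof is in Appendix \ref{app:contrast}.

\subsection{Many Arms}

Now let $\P_j=\cN(\mu_j,1)$, and suppose that every arm is monitored. The experiment proceeds in rounds, and at most $Jn$ observations may be taken by the end of round $n$. After each round $n\in[m,\Delta m]$ the analyst reports $T_{j,n}\pm c/\sqrt n$ for every $j$. Define the optimal per-arm miscoverage
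\[
R_{m,J}(c)=\inf\ \sup_{\mu\in\R^J}\ \frac1J\sum_{j=1}^J\P_\mu\big(\exists n\in[m,\Delta m]:\ |T_{j,n}-\mu_j|>c/\sqrt n\big),
\]
where the infimum is over all designs and estimators.

Neyman allocation is now the balanced design, which takes one observation per arm per round. With sample means, its limiting per-arm miscoverage is
\begin{equation}\label{eq:pickands}
\alpha(c)=1-\Psi(c;\Delta,1/2)\sim c\,\phi(c)\log\Delta\qquad(c\to\infty);
\end{equation}
see \cite{MS} for this asymptotic formula. By Theorem \ref{thm:contrast} with one arm, a single mean cannot be monitored with local miscoverage below $\alpha(c)/2$. Sharing a budget among many arms does better.

\begin{theorem}[The value of adaptive allocation]\label{thm:arms}
Fix $1<\Delta<\infty$.
\begin{enumerate}[(i)]
\item $\displaystyle\liminf_{c\to\infty}\ \inf_{J\ge1}\ \liminf_{m\to\infty}\ R_{m,J}(c)/\alpha(c)\ge1/e$.
\item $\displaystyle\limsup_{c\to\infty}\ \sup_{J\ge c^7}\ \limsup_{m\to\infty}\ R_{m,J}(c)/\alpha(c)\le1/e$.
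\item Fix $\alpha\in(0,1)$, and choose $c=c_J$ so that balanced sample means have limiting family-wise miscoverage $\alpha$. Under the balanced design, all estimators have limiting worst-case family-wise miscoverage at least $\alpha/2$. There are adaptive designs and estimators for which it is at most $1-(1-\alpha)^{1/e}+o(1)$ as $J\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:arms}. At $\alpha=0.05$, the two values in (iii) are $0.025$ and approximately $0.0187$.

The design in (ii) keeps a running intersection of intervals for each arm, and samples an arm only while its intersection is too long. On average, intersecting saves about $1/c$ standard errors at each end. With many arms, observations saved on one arm can be spent on another, so the average saving becomes a nearly certain one. The critical value can then rise from $c$ to almost $c+1/c$, which divides \eqref{eq:pickands} by $e$.

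\begin{remark}[No gain at a single look]
When $\Delta=1$, the prior used in Appendix \ref{app:arms} gives per-arm miscoverage at least $\E[2\Phi(-c\sqrt\lambda)]$ for a random $\lambda$ with $\E\lambda\le1+1/m$. By convexity this is at least $2\Phi(-c)-o(1)$, the value for balanced sample means. This agrees with the theorem of Stein and Wald \cite{SW}. The gain in Theorem \ref{thm:arms} comes from repeated monitoring.
\end{remark}

\section{Discussion}

Our results justify building anytime-valid procedures from efficient estimators: under i.i.d.\ sampling, for prescribed widths, changing the estimator can at most halve the error probability. Nothing further is gained from adaptive designs for one contrast, to first order as the error level tends to zero. For many Gaussian arms, adaptive sampling raises the factor from two to $e$.

The lower bounds in Theorems \ref{thm:anderson}, \ref{thm:lam} and \ref{thm:contrast} hold at every level, while our matching constructions require a large critical value. We have not determined the optimal constant when a multivariate confidence set must be a ball, or when the number of arms is fixed and greater than one. Our criterion also concerns guaranteed widths. Expected widths and expected stopping times lead to different optimization problems.

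\appendix
\section{Proofs of the Main Results}\label{app}

\subsection{The Lower Bounds}\label{app:lower}

We first work in a Gaussian shift experiment with a general filtration. Let $0=t_0<t_1<\dots<t_K$. Under a law $\Q_0$, let $Z_0=0,Z_1,\dots,Z_K\in\R^d$ be adapted to $(\cG_k)$. Assume that $Z_k-Z_{k-1}$ is $\cN(0,(t_k-t_{k-1})I_d)$ and independent of $\cG_{k-1}$. For $u\in\R^d$, set
\[
\mathrm d\Q_u=\exp(u^\top Z_K-t_K|u|^2/2)\,\mathrm d\Q_0 .
\]

\begin{lemma}[Reflection at the last error]\label{lem:reflect}
Let $A_k$ be $p_k\times d$ matrices and let $C_k\subseteq\R^{p_k}$ be closed, convex and symmetric. If $S_k\in[-\infty,\infty]^{p_k}$ is $\cG_k$-measurable for $1\le k\le K$, then
\[
\sup_u\Q_u(\exists k:\ S_k-A_ku\notin C_k)\ge\tfrac12\,\P(\exists k:\ A_kB(t_k)/t_k\notin C_k).
\]
\end{lemma}

\begin{proof}
Give $u$ the prior $\cN(0,I_d/\eps)$ and write $\P$ for the joint law. Put $s_k=t_k+\eps$ and $M_k=Z_k/s_k$. The likelihood ratio on $\cG_k$ is $\exp(u^\top Z_k-t_k|u|^2/2)$, so $u$ given $\cG_k$ is $\cN(M_k,I_d/s_k)$. Given $u$ and $\cG_k$, the later increments of $Z$ are those of a Wiener process with drift $u$. For $j\ge k$,
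\[
s_j(u-M_j)=s_k(u-M_k)-\{Z_j-Z_k-(t_j-t_k)u\}.
\]
Hence, conditionally on $\cG_k$, the vector $(u-M_j)_{j\ge k}$ has the law of $(B(s_j)/s_j)_{j\ge k}$. In particular, it is conditionally symmetric.

Let $D_j=A_j(u-M_j)$ and $b_k=S_k-A_kM_k$, so that $S_k-A_ku=b_k-D_k$. The events
\[
E_k=\{D_k\notin C_k,\text{ and }D_j\in C_j\text{ for all }j>k\}
\]
are disjoint. The event $E_k$ is unchanged when $(D_j)_{j\ge k}$ changes sign, and $b_k$ is $\cG_k$-measurable. Therefore
\[
\P(E_k,\ b_k-D_k\notin C_k)=\P(E_k,\ b_k+D_k\notin C_k).
\]
If both $b_k-D_k$ and $b_k+D_k$ lie in $C_k$, then so does $D_k$, by convexity and symmetry. The two events above thus cover $E_k$, and each has probability at least $\P(E_k)/2$. Summing over $k$ gives
\[
\P(\exists k:\ S_k-A_ku\notin C_k)\ge\tfrac12\,\P(\exists k:\ A_kB(s_k)/s_k\notin C_k).
\]
The left side is at most the supremum over $u$. Let $\eps\downarrow0$ and apply Fatou's lemma, using that the complements of the $C_k$ are open.
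\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anderson}]
Apply Lemma \ref{lem:reflect} with $t_k=k$, $Z_k=\Sigma^{-1/2}\sum_{i\le k}X_i$ and $A_k=\Sigma^{1/2}$. Then let $K\to\infty$.
\end{proof}

The next lemma transfers this bound to sequences of experiments.

\begin{lemma}\label{lem:transfer}
Consider laws $\Q_{m,u}$, $u\in\R^d$, with targets $\psi_{m,u}(f)$. Let $\mathcal H_{m,t}$ be the information available after $\floor{mt}$ observations. Suppose that an adapted process $Z_m(t)\in\R^d$, with $Z_m(0)=0$, satisfies the following under $\Q_{m,0}$.
\begin{enumerate}[(a)]
\item For $0\le s<t$ and $v\in\R^d$, $\E[e^{iv^\top(Z_m(t)-Z_m(s))}\mid\mathcal H_{m,s}]\to e^{-(t-s)|v|^2/2}$ in probability.
\item The log likelihood ratio of $\Q_{m,u}$ to $\Q_{m,0}$ on $\mathcal H_{m,t}$ is $u^\top Z_m(t)-t|u|^2/2+o_\P(1)$.
\item For each $f$ there is $a_f\in\R^d$ with $\sqrt m\{\psi_{m,u}(f)-\psi_{m,0}(f)\}\to a_f^\top u$ for all $u$.
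\end{enumerate}
Then every band with profile $h$ under $\Q_{m,0}$ satisfies, for each finite set $I$,
\[
\sup_u\limsup_{m\to\infty}\Q_{m,u}(\text{miscoverage})\ge\tfrac12\,\P\big(\exists(t,f)\in I:\ |a_f^\top B(t)/t|>h(t,f)\big).
\]
\end{lemma}

\begin{proof}
Discard the pairs with $h(t,f)=\infty$, and let $t_1<\dots<t_K$ be the times occurring in $I$. Let $S_{m,k}$ have the coordinates $\sqrt m\{T_{\floor{mt_k}}(f)-\psi_{m,0}(f)\}$ for $(t_k,f)\in I$. View these as elements of the compact space $[-\infty,\infty]$. Along a subsequence, $(S_{m,k},Z_m(t_k))_k$ converges in law under $\Q_{m,0}$ to some $(S_k,Z_k)_k$, whose law we call $\Q_0$.

Set $\cG_k=\sigma(S_j,Z_j:j\le k)$. Multiply (a) by a bounded continuous function of the variables up to time $t_{k-1}$, take expectations, and pass to the limit. This shows that $Z_k-Z_{k-1}$ has the required normal law and is independent of $\cG_{k-1}$.

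By (b), $\Q_{m,u}$ is contiguous to $\Q_{m,0}$ on $\mathcal H_{m,t_K}$. Le Cam's third lemma \cite[Theorem 6.6]{vdV} shows that, along the same subsequence, the limit under $\Q_{m,u}$ is $\Q_u$. Contiguity also preserves the bounds on the half-widths. By (c) and the portmanteau theorem, for every $\kappa>0$,
\[
\limsup_m\Q_{m,u}(\text{miscoverage})\ge\Q_u\big(\exists(t_k,f)\in I:\ |S_k(f)-a_f^\top u|>h(t_k,f)+\kappa\big).
\]
Let $\kappa\downarrow0$ and apply Lemma \ref{lem:reflect}, with boxes as the sets $C_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lam}]
Fix a finite $I$ and orthonormal scores $g=(g_1,\dots,g_d)$. Let $\Q_{m,u}$ be i.i.d.\ sampling from $\P_{1/\sqrt m,\,u^\top g}$ for $u\ne0$, and from $\P$ for $u=0$. Put $Z_m(t)=m^{-1/2}\sum_{i\le mt}g(X_i)$. Assumption (a) is the central limit theorem. Assumption (b) follows from differentiability in quadratic mean \cite[Theorem 7.2 and Lemma 25.14]{vdV}. Assumption (c) holds with $a_f=\E_\P[\chi_fg]$. The single value $u=0$ has prior probability zero in Lemma \ref{lem:reflect}, so it can be omitted from the supremum.

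Now $a_f^\top a_{f'}$ is the inner product of the projections of $\chi_f$ and $\chi_{f'}$ onto the span of $g$. Choose the scores so that these converge to $\E_\P[\chi_f\chi_{f'}]$ for the finitely many indices in $I$. The crossing event is open, so the portmanteau theorem gives the lower bound $\frac12\P(\exists(t,f)\in I:|G(t,f)|>h(t,f))$. Finally, take the supremum over $I$.
\end{proof}

\subsection{Attainment}\label{app:attain}

\begin{lemma}[Properties of clipping]\label{lem:clip}
The map \eqref{eq:clip} commutes with translations and with a change of sign. For $m\le k\le n$ it has the following properties.
\begin{enumerate}[(a)]
\item $|y_n-y_k|\le r_k-r_n$. In particular, $|y_n|\le r_n$ implies $|y_k|\le r_k$.
\item If $|y_k|\le r_k$, and $|x_l|\le r_l$ for $k<l\le n$, then $|y_n|\le r_n$.
\item $|y_n-x_n|\le\max_{m\le l\le n}\{|x_l-x_n|-(r_l-r_n)\}$, and $|y_n|\le\max_{m\le l\le n}|x_l|$.
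\item For a second input $x'$ with output $y'$, $|y_n-y_n'|\le|y_k-y_k'|\vee\max_{k<l\le n}|x_l-x_l'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetries and (a) are immediate. Since $y_n\le(y_{n-1}-\delta_n)\vee x_n$, we have
\[
y_n-r_n\le(y_{n-1}-r_{n-1})\vee(x_n-r_n).
\]
Iterating this inequality and its mirror image proves (b) and (c). Part (d) holds because the median is $1$-Lipschitz in the maximum norm.
\end{proof}

We make some reductions for the rest of this subsection. Extend $h$ by $h(t)=h(t\wedge\Delta)$, and rescale so that $\sup_f\Var W(1,f)=1$. Adjoin to $\cF$ a negative copy of each coordinate. Because clipping is odd, this changes no event, and we may write $\|x\|=\sup_fx(f)$. Define
\[
\rho(f,f')^2=\Var\{W(1,f)-W(1,f')\},\qquad\osc_\delta x=\sup_{\rho(f,f')\le\delta}|x(f)-x(f')|.
\]
By tightness, $W$ is a continuous Brownian motion in the separable Banach space of uniformly $\rho$-continuous functions on $\cF$ \cite[Example 1.5.10]{vdVW}. We use the following standard facts.
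\begin{enumerate}[(G1)]
\item The process $s\mapsto G(1/s)$ has the law of $W$. Also, $\sup_{s\le1}\osc_\delta W(s)\to0$ almost surely as $\delta\to0$, because the path has compact range.
\item Almost surely $\|W(t)\|=O(\sqrt{t\log\log t})$ \cite{KL}. Hence $\|G(t)\|/h(t)\to0$.
\item A centered Gaussian measure on a separable Banach space gives positive mass to every ball about zero. A bounded centered Gaussian process with maximal variance $v>0$ has $\log\P(\sup>c)\sim-c^2/(2v)$ \cite[Chapter 3]{LT}.
\item The function $\bar\alpha$ is continuous for all large $c$ \cite{Tsirelson}.
\end{enumerate}

Clip the inputs $G(n/m)$, $n\ge m$, coordinatewise with radii $c\,h(n/m)$. Let $Y_m(t)$ be the output at step $\floor{mt}$, and define the offset
\[
U_m(t)=Y_m(t)-G(t).
\]
By Lemma \ref{lem:clip}, $U_m(t)$ is an odd function of the increments $(G(s)-G(t))_{1\le s\le t}$. Its law is therefore symmetric. The key fact is that nearby coordinates have offsets of the same sign, uniformly in $c$.

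\begin{lemma}[Agreement of signs]\label{lem:sign}
Fix $D_0<\infty$ and $\eta>0$. There is $\delta>0$ such that, for all $c>0$, all $t\in(1,D_0]$, and all $f$ with $\Var W(1,f)\ge1/2$,
\[
\liminf_{m\to\infty}\P\big(|U_m(t,f)|>\osc_\delta U_m(t)\big)\ge1-\eta.
\]
\end{lemma}

\begin{proof}
By Condition \ref{cond:profile}, there are $0<k_1\le k_2$ such that
\[
k_1(1/s-1/s')\le h(s)-h(s')\le k_2(1/s-1/s'),\qquad1\le s\le s'\le D_0\wedge\Delta.
\]
Put $t_0=t\wedge\Delta$, and define two scales and a reversed clock by
\[
w^2=\min\{c^{-2},\,1-1/t_0\},\qquad\bar w=w+(1/t_0-1/t)^{1/2},\qquad1/t_x=1/t_0+w^2x\quad(x\ge0).
\]
Then $cw\le1$, and $t_x\ge1$ for $x\le1$. Fix $\eps\in(0,1)$. In this proof, $o(1)$ terms vanish almost surely as $m\to\infty$ with $c$ and $t$ fixed.

\paragraph{Step 1: The offset is rarely close to zero.}
Write
\[
U_m(t)=U_m(t_\eps)+\{G(t_\eps)-G(t)\}+\{Y_m(t)-Y_m(t_\eps)\}.
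\]
By Lemma \ref{lem:clip}(a), the last term has norm at most $ck_2w^2\eps+o(1)\le k_2\eps\bar w+o(1)$. The middle term is independent of the first. Its $f$-coordinate is normal with variance at least $\{\eps w^2+(\bar w-w)^2\}/2\ge\eps\bar w^2/4$. Bounding the normal density gives
\begin{equation}\label{eq:anti}
\limsup_m\P\big(|U_m(t,f)|\le4\eps\bar w\big)\le2(4+k_2)\sqrt\eps.
\end{equation}

\paragraph{Step 2: All offsets were recently small.}
By (G1), $\widetilde W(x)=\{G(t_x)-G(t_0)\}/w$ is a copy of $W$. The variables
\[
R_j=\sup_{x\ge j}\{\|\widetilde W(x)-\widetilde W(j)\|-k_1(x-j)\},\qquad j=0,1,2,\dots,
\]
are shifts of one function of an i.i.d.\ sequence of path increments. They are therefore stationary and ergodic. The event $\{R_0\le\eps\}$ says that the Gaussian path $x\mapsto\widetilde W(x)/(\eps+k_1x)$ has supremum norm at most one. This path is continuous and vanishes at infinity, so the event has positive probability by (G3). By the ergodic theorem there is an integer $A\ge1$, not depending on $c$ or $t$, such that $\P(\min_{j\le A}R_j>\eps)\le\eps$.

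We claim that, with probability at least $1-\eps$, some $s\in[t_A\vee1,t_0]$ satisfies
\begin{equation}\label{eq:reset}
\|U_m(s)\|\le\eps w+o(1).
\end{equation}
If $t_A\le1$, take $s=1$, where the offset is zero. If $t_A>1$, then $Aw^2<1-1/t_0$, which forces $w=1/c$. Lemma \ref{lem:clip}(c) and continuity of $G$ then give $\|U_m(t_j)\|\le wR_j+o(1)$ for $j\le A$. This proves the claim.

\paragraph{Step 3: Nearby offsets stay close.}
Apply Lemma \ref{lem:clip}(d) to two coordinates of the translated input $G(\cdot)-G(t)$, starting at the time $s$ in \eqref{eq:reset}. This yields
\[
\osc_\delta U_m(t)\le2\|U_m(s)\|+\sup_{t_A\le s'\le t}\osc_\delta\{G(s')-G(t)\}.
\]
By Brownian scaling, the last term is stochastically at most $\sqrt A\,\bar w\sup_{x\le1}\osc_\delta W(x)$. By (G1), we can choose $\delta$, not depending on $c$ or $t$, so that it exceeds $\eps\bar w$ with probability at most $\eps$. Hence $\limsup_m\P(\osc_\delta U_m(t)>4\eps\bar w)\le2\eps$. Combine this with \eqref{eq:anti} and take $\eps$ small.
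\end{proof}

\begin{proposition}\label{prop:gauss}
Let $p(c)=\limsup_m\P(\exists n\ge m:\|Y_m(n/m)\|>c\,h(n/m))$. Then $p(c)\le(1/2+o(1))\bar\alpha(c)$ as $c\to\infty$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to the last exit.}
Let $E$ be the event that $\|G(t)\|>c\,h(t)$ for some $t\ge1$, so that $\P(E)=\bar\alpha(c)$. Outside $E$, the clipped band makes no error by Lemma \ref{lem:clip}(b). On $E$, let
\[
\tau=\sup\{t\ge1:\|G(t)\|>c\,h(t)\}.
\]
By continuity and (G2), $1<\tau<\infty$ and $\|G(\tau)\|=c\,h(\tau)$. If $\|Y_m(\tau)\|\le c\,h(\tau)$, then Lemma \ref{lem:clip}(a) excludes errors up to $\tau$, and Lemma \ref{lem:clip}(b) excludes later errors. An error therefore requires
\[
\|G(\tau)+U_m(\tau)\|>\|G(\tau)\|.
\]
The time $1/\tau$ is a first entrance time for the Brownian motion $s\mapsto G(1/s)$. Given $\tau$, the offset $U_m(\tau)$ depends only on the increments of that Brownian motion after $1/\tau$. By the strong Markov property and the reverse Fatou lemma,
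\begin{equation}\label{eq:lastexit}
p(c)\le\int\limsup_m\P\big(\|v+U_m(t)\|>\|v\|\big)\ \P\big(E,\ \tau\in\mathrm dt,\ G(\tau)\in\mathrm dv\big).
\end{equation}

\textbf{Step 2: The error at the last exit has one peak.}
Let $v_*=\sup_{t\ge1}1/(t\,h(t)^2)$. By (G3), a bounded centered Gaussian process with maximal variance below $v_*$ exceeds $c$ with probability $o(\bar\alpha(c))$. Since $t\,h(t)^2\to\infty$, this applies to $G(t,f)/h(t)$ on $t\ge D_0$ for some finite $D_0$.

Fix $\eta>0$, and take $\delta\in(0,1)$ from Lemma \ref{lem:sign}. Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>1-\delta^2/4$. By the parallelogram identity, the two processes
\[
\frac{G(t,f)+G(t,f')}{2(1-\gamma)h(t)}\quad\text{on }\{\rho(f,f')>\delta\},
\qquad
\frac{G(t,f)}{(1-\gamma)h(t)}\quad\text{on }\{\Var W(1,f)<1/2\}
\]
also have maximal variance below $v_*$. Thus, outside a set of mass $o(\bar\alpha(c))$ in \eqref{eq:lastexit}, the following hold. We have $t\le D_0$. The set $\cF_v=\{f:v(f)\ge(1-\gamma)\|v\|\}$ has $\rho$-diameter at most $\delta$. Every $f\in\cF_v$ has $\Var W(1,f)\ge1/2$.

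\textbf{Step 3: The offset lowers the peak half of the time.}
Fix such a pair $(t,v)$ and any $f_v\in\cF_v$. Suppose that
\[
U_m(t,f_v)<-\osc_\delta U_m(t)\qquad\text{and}\qquad\|U_m(t)\|\le\gamma\|v\|.
\]
The first inequality gives $v+U_m(t)\le\|v\|$ on $\cF_v$, and the second gives it off $\cF_v$. By symmetry and Lemma \ref{lem:sign}, the first has limiting probability at least $(1-\eta)/2$. For the second, Lemma \ref{lem:clip}(c) gives $\|U_m(t)\|\le2\sup_{s\ge1}\|G(s)\|$, while $\|v\|\ge c\,h(D_0)$. It therefore fails with probability $o(1)$ as $c\to\infty$, uniformly in $m,t,v$.

The integrand in \eqref{eq:lastexit} is thus at most $(1+\eta)/2+o(1)$ outside a set of mass $o(\bar\alpha(c))$. Since $\eta$ was arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
By Proposition \ref{prop:gauss} and (G4), for all large $c$ there is $c'<c$ with $p(c')\le(1+\eta)\bar\alpha(c)/2$. If $\Delta=\infty$, use (G2) to choose $D$ with
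\[
\P\Big(\sup_{t\ge D}\|G(t)\|/h(t)\ge c\Big)\le\eta\,\bar\alpha(c)/2.
\]
By Condition \ref{cond:fclt} and the portmanteau theorem, this bounds the limiting probability of an error after $Dm$.

For $x\in\ell^\infty([1,D]\times\cF)$, clip the inputs $x(n/m)$ with radii $c'h(n/m)$, and put
\[
\Gamma_m(x)=\max_{m\le n\le Dm}\|y_n\|/h(n/m).
\]
By Lemma \ref{lem:clip}(d), each $\Gamma_m$ is Lipschitz with constant $1/h(D)$. By equivariance, an error up to $Dm$ is the event $\Gamma_m(x_m)>c$, where $x_m(t)=\sqrt m\{\hat\psi_{\floor{mt}}-\psi(\P_m)\}$. Weak convergence to a tight limit is uniform over bounded classes of uniformly Lipschitz functions \cite[Section 1.12]{vdVW}. Compose $\Gamma_m$ with a Lipschitz function lying between $1_{(c,\infty)}$ and $1_{(c',\infty)}$. We obtain
\[
\limsup_m\P_m(\Gamma_m(x_m)>c)\le\limsup_m\P(\Gamma_m(G)>c')\le p(c').
\]
Adding the two bounds proves the theorem.
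\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
Theorem \ref{thm:lam}, applied to the band that repeats its final intervals, gives $R(c)\ge\bar\alpha(c)/2$. Theorem \ref{thm:attain} gives the matching upper bound, because $c'$ and $D$ do not depend on the local alternative. If $\Delta=\infty$, then $\bar\alpha=\alpha$.

Now let $\Delta<\infty$ and $h(t)=t^{-q}$. Write $\pi(c)=\P(\|W(1)\|>c)$, which is at most $\alpha(c)$. By (G1) and L\'evy's inequality,
\[
0\le\bar\alpha(c)-\alpha(c)\le2\pi(c\Delta^{1/2-q}).
\]
For $q<1/2$, the right side is $o(\pi(c))$ by (G3). For $q=1/2$, fix $k$ distinct times in $[1,\Delta]$. A crossing at any one of them has probability $\pi(c)$. Crossings at two times $s<t$ force the process $\{\sqrt s\,G(s,f)+\sqrt t\,G(t,f')\}/2$ to exceed $c$. Its variance is at most $(1+\sqrt{s/t})/2<1$, so this has probability $o(\pi(c))$. Bonferroni's inequality gives $\alpha(c)\ge(k-o(1))\pi(c)$. As $k$ is arbitrary, $\pi(c)=o(\alpha(c))$. In both cases $\bar\alpha(c)\sim\alpha(c)$.
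\end{proof}

\subsection{One Contrast}\label{app:contrast}

\begin{proof}[Proof of Theorem \ref{thm:contrast}]
Choose bounded functions $s_j$ with mean zero and variance one under $\P_j$, and put $\sigma'=\sum_ja_j\E_{\P_j}[Ys_j(Y)]$. By approximating $\pm(y-\mu_j)/\sigma_j$ in $L^2(\P_j)$, we can make $\sigma'$ arbitrarily close to $\sigma_*$. Let $\Q_{m,u}$ be the law of the experiment with arm distributions $(1+us_j/\sqrt m)\,\mathrm d\P_j$.

Let $A_i$ and $Y_i$ be the $i$th arm and outcome. Set $\xi_i=s_{A_i}(Y_i)$ and $Z_m(t)=m^{-1/2}\sum_{i\le mt}\xi_i$. Under $\Q_{m,0}$, and for every design, $\xi_i$ is bounded and has conditional mean zero and conditional variance one. Hence
\[
\E[e^{iv\xi_i/\sqrt m}\mid\text{past}]=e^{-v^2/(2m)}+O(m^{-3/2}),
\]
with a deterministic bound on the error. Telescoping proves assumption (a) of Lemma \ref{lem:transfer}. The design cancels from the likelihood ratio, whose logarithm is
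\[
\sum_{i\le mt}\log(1+u\xi_i/\sqrt m)=uZ_m(t)-\frac{u^2}{2m}\sum_{i\le mt}\xi_i^2+O(m^{-1/2}).
\]
The variables $\xi_i^2-1$ are bounded martingale differences, so (b) follows. Assumption (c) holds with coefficient $\sigma'$. Apply Lemma \ref{lem:transfer} and let $\sigma'\to\sigma_*$ to obtain the lower bound.

For attainment, assign arms independently with probabilities $\pi_j=|a_j|\sigma_j/\sigma_*$. Along a local alternative the densities with respect to $\P_j$ converge uniformly to one, so Lindeberg's condition holds. The arm frequencies converge to $\pi_j$. Donsker's theorem for triangular arrays then gives Condition \ref{cond:fclt} on $[1,\Delta]$ for the contrast of arm means, with variance $\sum_{j:a_j\ne0}a_j^2\sigma_j^2/\pi_j=\sigma_*^2$. Theorem \ref{thm:attain} gives the upper bound. The lower bound $\bar\alpha(c)/2$ follows, as before, by repeating the final interval.
\end{proof}

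\subsection{Many Arms}\label{app:arms}

In this subsection, $o(1)$ denotes a quantity that vanishes when first $m\to\infty$ and then $c\to\infty$. Put $n_*=\floor{\Delta m}$ and $r_n=c/\sqrt n$.

\begin{proof}[Proof of Theorem \ref{thm:arms}(i)]
All estimates below are uniform over $J$, the design and the estimators.

\paragraph{Step 1: One randomly chosen arm.}
Give the means independent $\cN(0,1)$ priors. Select an arm uniformly at random, independently of the experiment, and call its mean $\mu$. Let $\cG_n$ contain its index and all information available after round $n$. Let $N_n$ be the number of observations from this arm, so that $\E N_n\le n$. For every design, the posterior of $\mu$ is $\cN(M_n,V_n)$ with $V_n=1/(1+N_n)$. Thus $M_n$ is a martingale, and
\begin{equation}\label{eq:post}
\E[(M_n-M_{n-1})^2\mid\cG_{n-1}]=\E[V_{n-1}-V_n\mid\cG_{n-1}].
\end{equation}
Put $\lambda_n=1/(nV_n)$. Then $\E\lambda_n\le1+1/n$.

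Clip the reported centers for this arm with radii $r_n$. This gives nested intervals $I_n=y_n\pm r_n$. By Lemma \ref{lem:clip}(b), they all cover $\mu$ whenever the original intervals do. It therefore suffices to bound $p=\P(\mu\notin I_{n_*})$ from below. We may assume $p\le c\,\phi(c)\log\Delta$. Define
\[
z_n=\sqrt n(M_n-y_n),\qquad a_n=(y_n-y_{n-1})/\delta_n\in[-1,1],\qquad\kappa_n=2\sqrt n\,\delta_n.
\]
As $m\to\infty$, we have $\max_{n>m}\kappa_n\to0$ and $\sum_{m<n\le n_*}\kappa_n\to c\log\Delta$.

\paragraph{Step 2: Removing unfavorable rounds.}
Let $c_1=c-c^{-1/2}/4$. Call round $n$ \emph{good} if $\sqrt{\lambda_n}(c-|z_n|)\ge c_1$. Let $\nu$ be the first round in $[m,n_*]$ that is not good, with $\nu=\infty$ if there is none. At time $\nu$, the posterior probability of $\{\mu\notin I_\nu\}$ is at least $\Phi(-c_1)$. By nesting,
\begin{equation}\label{eq:bad}
\P(\nu\le n_*)\le p/\Phi(-c_1)=O(c^2e^{-\sqrt c/4}).
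\end{equation}
At a good round,
\begin{equation}\label{eq:good}
\lambda_n\ge(c_1/c)^2\ge1-\tfrac12c^{-3/2},\qquad|z_n|\le c-c_1\lambda_n^{-1/2}\le c-\tfrac12c_1(3-\lambda_n).
\end{equation}
Taking expectations in the last inequality and using \eqref{eq:bad}, we obtain
\begin{equation}\label{eq:zsmall}
\max_{m\le n\le n_*}\E[\,|z_n|\,1\{\nu>n\}]=o(1).
\end{equation}

\paragraph{Step 3: The cost of shortening the interval.}
Let $g(z)=\med\{-c^{-1/2},z,c^{-1/2}\}$. We claim that there is an absolute constant $C$ such that, for large $c$,
\begin{equation}\label{eq:tangent}
\sqrt\lambda\,\phi\big(\sqrt\lambda(c+z+\kappa)\big)\ge\frac{\phi(c)}e\Big\{2-Cc^{-1/2}-\frac{c^2}2(\lambda-1)-c\,g(z)\Big\}
\end{equation}
whenever $\lambda\ge1-c^{-3/2}/2$, $z\ge-c$ and $0\le\kappa\le c^{-2}$.

If $\lambda>1+1/c$, the term in braces is at most $2-c/2+\sqrt c<0$. If $z>c^{-1/2}$, it is at most $2+\sqrt c/4-\sqrt c<0$. In the remaining case, $|\lambda-1|\le1/c$ and $z\le g(z)$. The left side is then at least
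\[
\sqrt\lambda\,\phi\big(\sqrt\lambda(c+g(z)+\kappa)\big)=\phi(c)\exp\Big\{-\frac{c^2}2(\lambda-1)-c\,g(z)+O(c^{-1/2})\Big\}.
\]
The inequality $e^x\ge(2+x)/e$ proves the claim.

The set $I_{n-1}\setminus I_n$ has a left piece of length $(1+a_n)\delta_n$ and a right piece of length $(1-a_n)\delta_n$. At a good round $|z_n|\le c$, so the posterior mass of this set is at least
\[
\kappa_n\sum_\pm\frac{1\pm a_n}2\sqrt{\lambda_n}\,\phi\big(\sqrt{\lambda_n}(c\pm z_n+\kappa_n)\big).
\]
The removed sets are disjoint for different $n$. Apply \eqref{eq:tangent} on $\{\nu>n\}$, use that $g$ is odd, and sum the expectations. By \eqref{eq:bad} and $\E\lambda_n\le1+1/n$, we have $c^2\E[(\lambda_n-1)1\{\nu>n\}]\le o(1)$. Also by \eqref{eq:bad}, replacing $\{\nu>n\}$ with $\{\nu\ge n\}$ changes $c\,\E[a_ng(z_n)1\{\nu>n\}]$ by $o(1)$. Therefore
\begin{equation}\label{eq:main}
p\ge\frac{c\,\phi(c)}e\{2\log\Delta-S-o(1)\},\qquad S=\sum_{m<n\le n_*}\kappa_n\E[a_ng(z_n)1\{\nu\ge n\}].
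\end{equation}

\paragraph{Step 4: The benefit of moving the center.}
It remains to show that $S\le\log\Delta+o(1)$. Let $\Lambda(z)=2\int_0^zg$. This function is convex and has a $2$-Lipschitz derivative. It satisfies $0\le\Lambda(z)\le2c^{-1/2}|z|$, and $\Lambda(kz)\le k^2\Lambda(z)$ for $k\ge1$. Observe that
\[
z_n+\tfrac12\kappa_na_n=\sqrt{\tfrac n{n-1}}\,z_{n-1}+\sqrt n(M_n-M_{n-1}).
\]
Apply $\Lambda$ to both sides. Use convexity on the left, and Taylor's inequality with \eqref{eq:post} on the right. This gives
\[
\E[\Lambda(z_n)+\kappa_na_ng(z_n)\mid\cG_{n-1}]\le\frac n{n-1}\Lambda(z_{n-1})+n\,\E[V_{n-1}-V_n\mid\cG_{n-1}].
\]
Multiply by the indicator of $\{\nu\ge n\}\in\cG_{n-1}$, take expectations, and sum. The terms containing $\Lambda$ contribute at most
\[
\E[\Lambda(z_m)1\{\nu>m\}]+\sum_{m\le n<n_*}n^{-1}\E[\Lambda(z_n)1\{\nu>n\}],
\]
which is $o(1)$ by \eqref{eq:zsmall}. For the other terms, write $n(V_{n-1}-V_n)=\lambda_{n-1}^{-1}-\lambda_n^{-1}+V_{n-1}$. By \eqref{eq:good},
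\[
\sum_{m<n\le\nu\wedge n_*}n(V_{n-1}-V_n)\le\frac{c^2}{c_1^2}\Big(1+\sum_{m\le n<n_*}\frac1n\Big)-\frac{1\{\nu>n_*\}}{\lambda_{n_*}}.
\]
Since $1/\lambda\ge2-\lambda$, the subtracted term has expectation at least $2\P(\nu>n_*)-\E\lambda_{n_*}\ge1-o(1)$. Hence $S\le\log\Delta+o(1)$. Substituting in \eqref{eq:main} and using \eqref{eq:pickands} proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arms}(ii) and (iii)]
Fix $\beta,\eps\in(0,1)$. Put $b=c+\beta/c$ and $k_0=\lceil m/(1+2\eps)\rceil$.

\paragraph{Step 1: The design.}
Give each arm its own infinite sequence of outcomes, with running means $\bar X_k$. For $k\ge k_0$ define
\[
\ell_k=\max_{k_0\le i\le k}(\bar X_i-b/\sqrt i),\qquad u_k=\min_{k_0\le i\le k}(\bar X_i+b/\sqrt i).
\]
For arm $j$, let $N_j(n)$ be the first $k\ge k_0$ with $u_k-\ell_k\le2r_n$. These stopping times are nondecreasing in $n$ and at most $\lceil nb^2/c^2\rceil$. They are i.i.d.\ across arms, and their law does not depend on the means.

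By the end of round $n\ge m$, sample each arm up to $N_j(n)$, and report the midpoint $(\ell_k+u_k)/2$ at $k=N_j(n)$. If the budget does not permit this, stop sampling and report anything. Call this event an \emph{overflow}. Without an overflow, arm $j$ can be miscovered only on the event
\[
E_j=\{|\bar X_k-\mu_j|>b/\sqrt k\text{ for some }k_0\le k\le\lceil n_*b^2/c^2\rceil\}.
\]
The events $E_j$ are independent. By \eqref{eq:pickands},
\begin{equation}\label{eq:Ej}
\P(E_j)\le(1+o(1))\,e^{-\beta}\,c\,\phi(c)\log\{\Delta(1+3\eps)\}.
\end{equation}

\paragraph{Step 2: The expected demand is below the budget.}
Let $k\ge(1+\eps)k_0$ and put $x_i=k/i-1$. The vector $(\sqrt k(\bar X_i-\bar X_k))_{i\le k}$ has the law of $(B(x_i))_{i\le k}$. Identifying the two and using $\sqrt{1+x}\le1+x/2$, we obtain
\[
c\sqrt k\,(u_k-\ell_k)\le2cb-\Xi_k,\qquad\Xi_k=c\sum_\pm\ \max_{i:\,0\le x_i\le\eps}\{\pm B(x_i)-bx_i/2\}.
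\]
Let $k\to\infty$ and then $c\to\infty$. By continuity and Brownian scaling, $\Xi_k$ converges in law to
\[
\Xi=\sum_\pm\ \sup_{x\ge0}\{\pm B(x)-x/2\}.
\]
Each summand is exponential with mean one, so $\E\Xi=2$.

Fix $L>0$ and write $k=n(1+s/c^2)$ with $-L\le s\le3$. For large $c$ and $m$, we have $k\ge(1+\eps)k_0$. If $N_j(n)>k$, then $u_k-\ell_k>2r_n$, and therefore
\[
\Xi_k<2cb-2c^2\sqrt{k/n}=2\beta-s+o(1).
\]
Sum these tail bounds over $n(1-L/c^2)\le k<\lceil nb^2/c^2\rceil$. Uniformly over $m\le n\le n_*$,
\[
c^2\Big(\frac{\E N_j(n)}n-1\Big)\le-L+\int_{-L}^{2\beta}\P(\Xi\le2\beta-s)\,\mathrm ds+o(1)=\E[(2\beta-\Xi)\vee(-L)]+o(1).
\]
As $L\to\infty$, the last expectation tends to $2\beta-2<0$. Hence there is $\gamma=\gamma(\beta)>0$ such that $\E N_j(n)\le n(1-2\gamma/c^2)$ throughout the window, for all large $c$ and then all large $m$.

\paragraph{Step 3: Overflows are negligible.}
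Choose a grid of $O(c^2)$ rounds from $m$ to $n_*$ whose successive ratios are at most $1+\gamma/c^2$. Since $0\le N_j(n)\le2n$, Hoeffding's inequality gives, at each grid point,
\[
\P\Big(\sum_jN_j(n)>Jn(1-\gamma/c^2)\Big)\le\exp\{-J\gamma^2/(2c^4)\}.
\]
If none of these events occurs, monotonicity gives $\sum_jN_j(n)\le Jn$ at every round in the window. For $J\ge c^7$, an overflow therefore has probability $O(c^2e^{-\gamma^2c^3/2})=o(\alpha(c))$. Combine this with \eqref{eq:Ej}, and let $\beta\uparrow1$ and $\eps\downarrow0$. This proves (ii).

\paragraph{Step 4: Family-wise error.}
The lower bound in (iii) is Theorem \ref{thm:anderson}, applied to cubes in $\R^J$. For the upper bound, the calibration means that $(1-\alpha(c_J))^J=1-\alpha$. Thus $J\alpha(c_J)\to-\log(1-\alpha)$ and $c_J\sim\sqrt{2\log J}$, so $J\ge c_J^7$ eventually. The family-wise miscoverage of our design is at most $1-(1-\P(E_1))^J$ plus the probability of an overflow. Use \eqref{eq:Ej}, and let $\beta\uparrow1$ and $\eps\downarrow0$ sufficiently slowly with $J$. The resulting bound is $1-(1-\alpha)^{1/e}+o(1)$.
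\end{proof}

\end{document}
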